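\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newtheorem{fact}[lem]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Concentration of Data Encoding in Scrambling Quantum Circuits:\\ One Law for All Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep encoding circuits are known to map independent Gaussian features to states whose average is nearly maximally mixed. Real features are dependent, so one may hope that correlations, trained preprocessing or re-uploading avoid this concentration. We settle the question for circuits whose entangling blocks are independent random brickwork circuits of polynomial depth, drawn once and then frozen. Suppose such a circuit encodes $N$ angles into $n\ge C\log(N/\epsilon)$ qubits. We prove that, with high probability, it obeys one law simultaneously for \emph{every} data distribution, including distributions chosen after the circuit is known. The R\'enyi-2 divergence of the average encoded state from the maximally mixed state is $\log(1+(2^n-1)\bar\kappa)\pm\epsilon$, where $\bar\kappa$ is the mean of an explicit kernel that does not involve the entanglers. Concentration is therefore decided by whether the entropy $\log(1/\bar\kappa)$ of the data exceeds $n$ bits. It follows that, for small enough $\epsilon$, a classifier measuring one copy at a time needs about $\log(1/\bar\kappa)/n$ shots to predict any binary label, however simple the labelling rule. We also prove a weaker universal bound for entanglers of depth $O(n\log N)$ or less. The exact law fails for Clifford entanglers, and logarithmic width is necessary for it.
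\end{abstract}

\section{Introduction}

A quantum learning model for classical data begins by writing its input into a quantum state. On near-term devices, the features usually become rotation angles of a \textit{parameterized quantum circuit} (PQC). When there are many more features than qubits, this circuit must be deep. The \textit{quantum neural network} (QNN) that follows can only use the information that the encoding leaves accessible.

Li, Ye, Zhao and Wang~\cite{LYZW} found a basic obstacle. If the features are independent Gaussians, the average encoded state approaches the maximally mixed state exponentially fast in the depth. They saw the same effect on handwritten digits, whose pixels are far from independent. They proposed the distance from the maximally mixed state as a figure of merit for encodings, and suggested data re-uploading~\cite{reupload} as a possible remedy.

This leaves open which data sets concentrate. The question is delicate because the angles that enter a circuit are not independent of that circuit. Weights, biases and classical front ends are trained with the circuit in the loop, and the labels may single out any subset of the inputs. A bound for one distribution, averaged over circuits, says nothing about these choices. One needs a statement about a single circuit and all distributions together.

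For a classical encoding, no such concentration theorem can exist. Any map to $n$-bit strings is constant on a $2^{-n}$ fraction of its inputs, and that fraction is a data set of nearly full entropy with a deterministic output. We show that quantum encodings with generic entanglers have no such exceptional data sets. Our results concern frozen random brickwork entanglers and at least logarithmically many qubits:
\begin{itemize}
\item With $D$ encoding layers and entanglers of depth $O(n\log D)$, every distribution of the $N=3nD$ angles concentrates if its relative entropy from the uniform distribution is $o(N\log D)$ (Theorem~\ref{thm:warm}).
\item With entanglers of polynomial depth, we determine the divergence of every distribution up to an additive $\epsilon$ (Theorem~\ref{thm:main}, the main result). This covers finite data sets, data on manifolds and arbitrary trained preprocessing.
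\item We derive lower bounds on the number of shots, valid for every labelling and every adaptive sequence of single-copy measurements (Theorem~\ref{thm:shots}). Among well-separated data sets, one shot can classify all those with far fewer than $2^n$ points and none with far more (Proposition~\ref{prop:disc}).
\item We show that the law fails for Clifford entanglers, and for all entanglers when $2^n\ll N$ (Proposition~\ref{prop:limits}).
\end{itemize}

\paragraph{Related Work}
Ref.~\cite{WTW} extends the bound of~\cite{LYZW} to trainable entanglers and studies re-uploading, still for independent Gaussian features. Ref.~\cite{TWCH} proves kernel concentration when the encoded ensemble is assumed close to a design. Ref.~\cite{KBS} relates the purity of the average state to generalization, and Ref.~\cite{Appel} relates kernel collapse to the fractal dimension of the data. Convergence theorems for random circuits~\cite{SHH,BH,LaR} average over independent gates. Here the entanglers are frozen and the remaining randomness is chosen adversarially.

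Several ingredients are known. The circuit-averaged fidelity in Lemma~\ref{lem:mean} is the twirling calculation of randomized benchmarking~\cite{EAZ}. Preserving pairwise overlaps in few dimensions is the subject of quantum fingerprinting~\cite{BCWW} and tensorized random projections~\cite{RR}. Pairwise estimates alone lose a polynomial factor in our problem. Hiding information in random states appears in~\cite{HLSW,GI}, and seeded quantum extractors in~\cite{BFSS}. Our reduction to small samples follows the probabilistic construction of two-source extractors~\cite{CG}, and we pass from Haar tails to circuit tails as in~\cite{Low}. The new step is to control all the overlaps within a sample jointly, although the states share every entangler. To our knowledge, no earlier result determines the concentration of a PQC encoding for all distributions at once.

\subsection{Background}

\paragraph{States and Divergence}
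We write $d=2^n$ and $\one=I/d$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\tr$ and $\|\cdot\|_F$, and $\log$ has base two. The letters $c,C$ denote positive universal constants. As in~\cite{LYZW}, we use the divergence $D_2(\rho\|\one)=\log(d\Tr\rho^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|\rho-\one\|_\tr^2\le d\Tr\rho^2-1 .
\end{equation}

\paragraph{Encoding Circuit}
An input $x$ consisting of $N$ angles is encoded as
\begin{equation}\label{eq:circuit}
\ket{\psi(x)}=B_D(x)V_D\cdots B_2(x)V_2\,B_1(x)V_1\ket{0}^{\otimes n},\qquad \rho(x)=\ket{\psi(x)}\bra{\psi(x)} .
\end{equation}
Each \emph{data layer} $B_l$ is a product of fixed gates and Pauli rotations $e^{-ix_jQ_j/2}$. Each rotation has its own angle, and repeated features are described by the distribution of $x$. Adding unused angles if necessary, we assume $N\ge\max\{n,D,2\}$. The layers are \emph{standard} if each applies $U3(a,b,c)=R_z(c)R_y(b)R_z(a)$ to every qubit, as in~\cite{LYZW}. In that case $N=3nD$.

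The \emph{entanglers} $V_1,\dots,V_D$ are independent random brickwork circuits with $L$ rounds. One round applies Haar-random two-qubit gates to the pairs $(1,2),(3,4),\dots$ and then to $(2,3),(4,5),\dots$. The entanglers are sampled once and are the same for all inputs.

\paragraph{Data and Kernel}
A data distribution is any probability measure $P$ on the torus $(\mathbb R/2\pi\mathbb Z)^N$. Its average encoded state is $\bar\rho_P=\E_{x\sim P}\,\rho(x)$. This average is over the data only. Define
\begin{equation}\label{eq:kernel}
\kappa(x,x')=\prod_{l=1}^D\Big|\frac1d\Tr\big[B_l(x)^\dagger B_l(x')\big]\Big|^2\in[0,1],\qquad
\bar\kappa(P)=\E_{x,x'\sim P}\,\kappa(x,x'),
\end{equation}
where $x,x'$ are independent. For standard layers, $\kappa$ is the product of $|\Tr(u^\dagger u')/2|^2$ over the $nD$ pairs of corresponding $U3$ gates, and is computable in $O(N)$ operations. We call $\log(1/\bar\kappa(P))$ the \emph{kernel entropy}. It is a collision entropy in which nearby inputs partly collide.

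\section{Main Results}

\subsection{A Warm-up Case}

We start with data that have a density, where shallow entanglers suffice. Let $\Unif$ be the uniform distribution on the torus. Let $J(P)$ be the Kullback--Leibler divergence of $P$ from $\Unif$, in nats.

\begin{thm}\label{thm:warm}
Take $D\ge2$ standard layers. Suppose $n\ge C\log D$, $C\le L\le n\ln D$ and $LD\ge Cn$. With probability at least $1-e^{-cLD}$ over the entanglers, every Hermitian $H$ with $\|H\|\le1$ satisfies
\begin{equation}\label{eq:tail}
\Unif\big\{x:\ |\Tr[H(\rho(x)-\one)]|>2^{-n/8}\big\}\le e^{-cLD},
\end{equation}
and every data distribution $P$ satisfies
\begin{equation}\label{eq:warm}
\|\bar\rho_P-\one\|_\tr\le 2^{-n/8}+\frac{2(J(P)+1)}{cLD}.
\end{equation}
\end{thm}

For $L=\lfloor n\ln D\rfloor$, all distributions with $J(P)=o(N\log D)$ concentrate as $D$ grows. This includes all data whose differential entropy per feature is bounded below, whatever their correlations.

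The order $N\log D$ cannot be improved for any entanglers when $D\ge n^{\Omega(1)}$. Indeed,
\begin{equation}\label{eq:lip}
\|\psi(x)-\psi(x')\|\le\tfrac12\textstyle\sum_j|x_j-x_j'|,
\end{equation}
so the uniform distribution on a cube of side $1/N$ has a nearly pure average state, and it has $J=N\ln(2\pi N)$.

\paragraph{Sketch of Proof.}
We expand a high power of $\Tr[H(\rho(x)-\one)]$ in harmonics on the space of pure states. There are too few harmonics of low degree to matter. Those of high degree are damped by a factor $e^{-\Omega(L)}$ in each layer. This damping does not involve $H$, so no union bound over observables is needed. The details are in Appendix~\ref{app:warm}.

\subsection{General Case}

Theorem~\ref{thm:warm} says nothing about finite data sets, low-dimensional data or repeated features, all of which have $J(P)=\infty$. Deeper entanglers remove every assumption on the data and give a two-sided estimate.

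\begin{thm}[Universal Concentration Law]\label{thm:main}
Take arbitrary data layers and $\epsilon\in(0,1)$. Suppose $2^n\ge(N/\epsilon)^C$ and $L\ge Cn^3N^2D/\epsilon^2$. With probability at least $1-e^{-N}$ over the entanglers, the following holds simultaneously for all data distributions $P$:
\begin{equation}\label{eq:law}
\Big|D_2(\bar\rho_P\|\one)-\log\big(1+(2^n-1)\bar\kappa(P)\big)\Big|\le\epsilon .
\end{equation}
\end{thm}

Up to the error $\epsilon$, the divergence is small exactly when the kernel entropy is well above $n$. Well below this threshold, the divergence is about $n$ minus the kernel entropy. No other property of the data matters. Since $n$ can be logarithmic in $N$, a few bits of entropy are enough to cause concentration. The circuit has polynomial size and acts as an extractor that needs no seed.

Because $P$ is chosen after the entanglers, the law also applies to the usual remedies.
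\begin{itemize}
\item \emph{Preprocessing.} The angles may be any function of the raw data, trained with full knowledge of the circuit. Take $P$ to be their distribution. The only way to avoid concentration is to reduce the kernel entropy to about $n$ bits or fewer.
\item \emph{Trainable gates.} Trainable rotations may be placed at both ends of each data layer and counted among the $N$ angles. They are constant under $P$ and cancel in Eq.~\eqref{eq:kernel}. Training them changes the divergence by at most $2\epsilon$.
\item \emph{Re-uploading.} Repeating the data layers $p$ times, with a new entangler before each layer, replaces $\kappa$ by $\kappa^p\le\kappa$. This can only lower the value given by the law.
\end{itemize}

\paragraph{Sketch of Proof.}
The purity of $\bar\rho_P$ is the mean fidelity of two independent samples. After discretization there are $e^{\mathrm{poly}(N)}$ inputs. A union bound over pairs controls small fidelities only to within $\mathrm{poly}(N)/d$, whereas we need $\epsilon/d$.

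We therefore consider the sum of all $m^2$ fidelities between two lists of $m$ inputs. The logarithm of the number of lists grows like $m$. If the gradients of the overlaps with respect to the entanglers are nearly orthogonal, the large-deviation exponent of the sum grows like $m^2$. For polynomial $m$, the union bound then succeeds.

Structured lists can fail to have nearly orthogonal gradients. However, we show that random lists from \emph{any} distribution of high kernel entropy rarely fail. Averaging over such lists proves the law for these distributions, and the pairwise bound handles all others. The details are in Appendix~\ref{app:main}.

\section{Applications in Quantum Supervised Learning}

Uniformity over $P$ lets us condition on labels, on model outputs and on measurement records, all of which may depend on the circuit. The proofs for this section are in Appendix~\ref{app:apps}.

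\begin{dfn}\label{def:data}
A $K$-class data set is any joint distribution of an input $x$ and a label $y\in\{1,\dots,K\}$. We write $P$ for the distribution of $x$ and $p_{\max}$ for the probability of the most likely label. An $s$-shot classifier measures $s$ copies of $\rho(x)$, one at a time, and outputs a label. Each measurement is an arbitrary finite POVM, which may depend on earlier outcomes. The classifier knows the circuit and the data set, but does not see $x$.
\end{dfn}

\subsection{In the Scenario of Quantum Classification}

A concentrated average does not by itself force individual outputs to be small, since they could cancel. The universal law excludes such cancellation.

\begin{prop}\label{prop:out}
Suppose Eq.~\eqref{eq:law} holds for all distributions. Then for every $P$ and every Hermitian $H$ with $\|H\|\le1$,
\begin{equation}
\E_{x\sim P}\big|\Tr[H(\rho(x)-\one)]\big|\le\Delta:=\sqrt\epsilon+2\sqrt{2^n\bar\kappa(P)} .
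\end{equation}
Suppose also that a QNN follows the encoding, and that $K$ Pauli expectation values are fed into the softmax cross-entropy loss. Then the derivative of the expected loss with respect to the angle of any one Pauli rotation of the QNN has magnitude at most $K\Delta$, at every parameter value.
\end{prop}

A classifier can do more than estimate a few expectation values, so we also bound arbitrary processing of the shots.

\begin{thm}\label{thm:shots}
Consider any $K$-class data set and any $s$-shot classifier, with $n\ge2$.
\begin{enumerate}
\item[(a)] If Eq.~\eqref{eq:law} holds for all distributions, the accuracy is at most
\[
p_{\max}+s\sqrt\epsilon+2\sqrt{K\,2^{ns}\,\bar\kappa(P)} .
\]
\item[(b)] If Eq.~\eqref{eq:tail} holds for all $H$, and $P$ has density at most $e^{J}$ with respect to $\Unif$, the accuracy is at most
\[
p_{\max}+s\,2^{-n/8}+K\,2^{ns}e^{J-cLD}.
\]
\end{enumerate}
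\end{thm}

Theorem~\ref{thm:main} allows $\epsilon$ to be any inverse polynomial in $N$. For fixed $K$ and $s\ll\epsilon^{-1/2}$, a classifier thus gains almost nothing until the total number $ns$ of measured qubits reaches the kernel entropy. This is true even if the label is the sign of the last feature.

\subsection{In the Scenario of Quantum State Discrimination}

For well-separated data, these bounds have converses. Call a finite set $S$ of inputs \emph{$\delta$-separated} if $\sum_{x'\in S\setminus\{x\}}\kappa(x,x')\le\delta$ for each $x\in S$.

\begin{prop}\label{prop:disc}
Suppose Eq.~\eqref{eq:law} holds for all distributions, $n\ge3$ and $\epsilon,\delta\le1/10$. Let $x$ be uniform on any $\delta$-separated set of $M\ge2$ inputs.
\begin{enumerate}
\item[(a)] One shot can identify $x$ with probability at least $1-\epsilon-\delta-M/2^n$.
\item[(b)] For every labelling, $s$ shots give accuracy at most $p_{\max}+s\sqrt\epsilon+3\sqrt{K2^{ns}/M}$.
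\item[(c)] $O(\log M)$ shots can identify $x$ with probability at least $0.99$.
\end{enumerate}
\end{prop}

With one shot, the encoding behaves like a lookup table with $2^n$ entries. For larger sets and small enough $\epsilon$, predicting a single bit takes as many shots as recovering the whole input, up to a factor $O(n)$. The procedures in (a) and (c) need not be computationally efficient.

\section{Examples}

The law can be evaluated analytically, and we report no simulations. This section uses standard layers.

\subsection{On Gaussian Data}

Let the angles be independent Gaussians of variance at least $\sigma^2$. Let $T$ be the mean of the $3\times3$ Bloch rotation of one $U3$ gate. That gate contributes the factor $(1+\|T\|_F^2)/4$ to $\bar\kappa$. Appendix~B of~\cite{LYZW} shows that $\|T\|^2\le e^{-\sigma^2}$. In the setting of Theorem~\ref{thm:main}, we get
\[
D_2(\bar\rho_P\|\one)\le\epsilon+\log\Big(1+2^n\Big(\frac{1+3e^{-\sigma^2}}4\Big)^{nD}\Big).
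\]
Down to the error $\epsilon$, the decay rate per layer is proportional to $n$. The number of layers needed depends only on $\sigma$. Faster decay at larger width was observed numerically in~\cite{LYZW}, although for different entanglers.

\subsection{On Dependent Data}

Suppose that the $3g$ angles of some $g$ gates have joint density at most $A^g$ with respect to the uniform distribution. Assume nothing about the other angles. For $r=\lceil4A^2\rceil$, Jensen's inequality and Lemma~\ref{lem:gate} give
\[
\bar\kappa^{\,r}\le\E\,\kappa^r\le A^g(r+1)^{-g/2}\le2^{-g}.
\]
Hence $O(A^2(n+\log(1/\epsilon)))$ such features already force the divergence below $2\epsilon$.

\subsection{On Circuits That Violate the Law}

\begin{prop}\label{prop:limits}
(a) If all entanglers are Clifford circuits, some $P$ has $\bar\kappa(P)\le2^n4^{-nD}$ and a pure average state. (b) For arbitrary entanglers, some $P$ has $\bar\kappa(P)\le9^{2d}4^{-nD}$ and $\Tr\bar\rho_P^2\ge3/4$.
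\end{prop}
\begin{proof}
Choose $4^{nD}$ inputs that realize all assignments of Pauli matrices to the $U3$ gates, up to phases. The kernel vanishes between distinct ones. So the uniform distribution on any $M$ of them has $\bar\kappa=1/M$.

In case (a), their encodings lie in the Pauli orbit of one stabilizer state, which contains $2^n$ states. Take the largest preimage. In case (b), cover the unit sphere of $\mathbb C^d$ by $9^{2d}$ balls of radius $1/4$, and take the most populated ball. Any two states in it have fidelity at least $(7/8)^2>3/4$.
\end{proof}

Thus the law is false for entanglers built from CNOT and CZ gates alone. It also requires $2^n=\Omega(N)$, so for constant $\epsilon$ the width in Theorem~\ref{thm:main} is optimal up to a constant factor.

\section{Discussion}

For generic entanglers of polynomial depth, concentration does not come from independence or Gaussianity. It occurs whenever the data carry more kernel entropy than there are qubits. This gives a design test that can be run on the classical data. Rescaling the features, as in bandwidth tuning~\cite{SW}, is one way to pass it. Passing it does not guarantee good accuracy, since a large $D_2$ need not imply a large trace distance between classes.

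The results have limits. The entanglers must be independent and frozen, and the exponents in Theorem~\ref{thm:main} are large. We do not know whether the exact law holds at the entangler depth of Theorem~\ref{thm:warm}, or for an explicit circuit. Theorem~\ref{thm:shots} does not cover joint measurements on several copies. An exact universal law for the trace distance also remains open.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Tools}

The two main proofs use the following known results.

\begin{fact}[Constant gap~\cite{BH}]\label{fact:gap}
There is a universal $c_0>0$ with the following property. Let $\pi$ be a finite-dimensional unitary representation of $U(d)$ that is trivial on scalars. A brickwork circuit $V$ with $L$ rounds satisfies $\|\E\,\pi(V)-\E_{\rm Haar}\,\pi\|\le e^{-c_0L}$.
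\end{fact}

\begin{fact}[Moment inequality~\cite{MM,AS}]\label{fact:mom}
Give $U(d)^D$ the Haar measure and the metric $(\sum_l\|V_l-V_l'\|_F^2)^{1/2}$. For every real Lipschitz function $f$ and every $q\ge2$,
\[
\|f-\E f\|_{L^q}\le C\sqrt{q/d}\;\big\|\,|\nabla f|\,\big\|_{L^q}.
\]
\end{fact}

Here Ref.~\cite{MM} gives a logarithmic Sobolev inequality on $U(d)$ with constant $O(1/d)$. It tensorizes, and Ref.~\cite{AS} turns it into the moment bound. In particular, for a Haar-random state $\psi$, $\|W\|\le1$ and $q\ge1$,
\begin{equation}\label{eq:levy}
\big\|\bra\psi W\ket\psi-\Tr W/d\big\|_{L^q}\le C\sqrt{q/d}.
\end{equation}

\begin{lem}\label{lem:gate}
For fixed $u\in SU(2)$, uniform angles $a,b,c$ and any integer $r\ge1$,
\[
\E\big|\Tr[u^\dagger U3(a,b,c)]/2\big|^{2r}\le(r+1)^{-1/2}.
\]
\end{lem}
\begin{proof}
For fixed $b,c$, the normalized trace has the form $\alpha\cos(a/2-\varphi)$ with $|\alpha|\le1$. Its $2r$-th moment in $a$ is at most $\binom{2r}r4^{-r}\le(r+1)^{-1/2}$.
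\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Put $c_1=\min\{c_0/7,1/400\}$ and $t=\lfloor c_1LD/n\rfloor$. If the constant in the hypotheses is large enough, then $n$ is large, $c_1L\ge\ln2$, and
\[
\max\{1,c_1LD/(2n)\}\le t\le D\ln D\le d^{1/20}.
\]

\textbf{1) Harmonic expansion.}
The square-integrable functions of a pure state decompose into orthogonal irreducible representations $(\mathcal H_r,\pi_r)$ of $U(d)$, for $r\ge0$. The sum $\mathcal H_0\oplus\dots\oplus\mathcal H_r$ consists of the polynomials of degree $r$ in $\psi$ and degree $r$ in $\bar\psi$. It is isomorphic to $\mathrm{Sym}^r\otimes\overline{\mathrm{Sym}^r}$, where $\mathrm{Sym}^r$ is the symmetric power of $\mathbb C^d$, of dimension $n_r=\binom{d+r-1}r\le d^r$. Thus $h_r:=\dim\mathcal H_r=n_r^2-n_{r-1}^2\ge n_r^2/2$ for $1\le r\le2t$.

Let $e_r\in\mathcal H_r$ represent evaluation at $\ket0^{\otimes n}$, so that $\|e_r\|^2=h_r$. Let $A_r=\E_{\Unif}\,\pi_r(B_l(x))$, which is a contraction and does not depend on $l$. The layers are independent under $\Unif$. Hence, for $g\in\mathcal H_r$,
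\[
\E_{\Unif}\,g(\psi(x))=\langle v_r,g\rangle,\qquad v_r=A_r\pi_r(V_D)\cdots A_r\pi_r(V_1)e_r .
\]
Take $f(\psi)=\bra\psi H\ket\psi-\Tr H/d$. Cauchy--Schwarz and Eq.~\eqref{eq:levy} give
\begin{equation}\label{eq:fmom}
\E_{\Unif}\,f(\psi(x))^{2t}\le(Ct/d)^t\Big(\sum_{r\le2t}\|v_r\|^2\Big)^{1/2}.
\end{equation}
The last sum does not depend on $H$. Since $\|v_r\|^2\le h_r$, its terms with $r\le t/4$ total at most $d^{t/2}$.

\textbf{2) One data layer.}
Let $1\le r\le2t$ and $\beta_r=\Tr(A_r^\dagger A_r)/h_r$. Put $W=B_1(x)^\dagger B_1(x')$ for independent uniform inputs, and $\tau=|\Tr W|/d$. The character of $\mathrm{Sym}^r$ at $W$ is $n_r\E_\psi\bra\psi W\ket\psi^r$. By Eq.~\eqref{eq:levy}, with $\zeta=C\sqrt{r/d}$,
\[
\beta_r\le\frac2{n_r^2}\sum_{j\le r}\Tr(A_j^\dagger A_j)=2\,\E_W\big|\E_\psi\bra\psi W\ket\psi^r\big|^2\le2\,\E(\tau+\zeta)^{2r}.
\]
Distinguishing whether $\zeta\le\tau/r$ shows that $(\tau+\zeta)^{2r}\le e^2\tau^{2r}+((r+1)\zeta)^{2r}$. Lemma~\ref{lem:gate} gives $\E\tau^{2r}\le(r+1)^{-n/2}$. Also $(r+1)\zeta\le d^{-1/4}$, so the last term is at most $d^{-r/2}\le(r+1)^{-n/2}$. Since $n$ is large, we conclude that $\sqrt{\beta_r}\le(r+1)^{-n/5}$.

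For $r>t/4$ this implies $\sqrt{\beta_r}\le e^{-7c_1L}$. To see this, put $a=L/n\le\ln D$. We need $\ln(r+1)\ge35c_1a$, which is clear if $35c_1a\le\ln2$. Otherwise $c_1a>1/51$, so $r\ge c_1aD/8\ge D/408$. Then $\ln(r+1)\ge a-7\ge(1-357c_1)a\ge35c_1a$.

\textbf{3) All layers.}
Consider the map $X\mapsto A_r\,\E[\pi_r(V)X\pi_r(V)^\dagger]\,A_r^\dagger$ on matrices with the Frobenius norm. For Haar $V$, Schur's lemma shows that it sends $X$ to $\Tr(X)A_rA_r^\dagger/h_r$. Its norm is then at most $\sqrt{\beta_r}$. For brickwork $V$, apply Fact~\ref{fact:gap} to $\pi_r\otimes\bar\pi_r$. For $t/4<r\le2t$, the norm is at most $\sqrt{\beta_r}+e^{-c_0L}\le e^{-6c_1L}$.

Apply the map $D$ times to $e_re_r^\dagger$ and take the trace. This gives
\[
\E\|v_r\|^2\le h_r^{3/2}e^{-6c_1LD}\le d^{6t}e^{-6c_1LD}\le e^{-c_1LD}.
\]
By Markov's inequality, these terms total at most $2t\le d^{t/2}$, except with probability $e^{-c_1LD}$. On that event, Eq.~\eqref{eq:fmom} gives, for every $H$,
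\[
\Unif\{|f|>d^{-1/8}\}\le\sqrt2\,(Ct/\sqrt d)^t\le d^{-t/4}\le e^{-c_1LD/12}.
\]
This proves Eq.~\eqref{eq:tail}. By data processing, every event $\Omega$ has $P(\Omega)\le(J(P)+\ln2)/\ln(1/\Unif(\Omega))$. Use $|f|\le2$ and take $H$ to be the sign of $\bar\rho_P-\one$ to obtain Eq.~\eqref{eq:warm}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Outline of Proof.}
Step 1 computes the mean fidelity. Step 2 defines generic lists and shows that random lists are usually generic. Step 3 proves concentration for generic lists, and Step 4 takes a union bound over them. Step 5 deduces the law for all distributions.

In this appendix, $x$ and $y$ both denote inputs, and $\E_{\rm H}$ averages over independent Haar entanglers. Write $F(x,y)=|\ip{\psi(x)}{\psi(y)}|^2$ and $k(x,y)=\E_{\rm H}F(x,y)$. Let $\bar F(P)$ and $\bar k(P)$ be their means under $P\otimes P$, so that $\bar F(P)=\Tr\bar\rho_P^2$. Cut the circuit just after $V_l$:
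\[
\ket{\psi(x)}=S_l(x)\ket{\phi_l(x)},\quad S_l=B_DV_D\cdots V_{l+1}B_l,\quad \ket{\phi_l}=V_lB_{l-1}\cdots B_1V_1\ket0^{\otimes n}.
\]

\textbf{1) Mean fidelity.}
Let $\chi(U)=(|\Tr U|^2-1)/(d^2-1)$. For a pair $x,x'$, put $\chi_l=\chi(B_l(x)^\dagger B_l(x'))$.

\begin{lem}\label{lem:mean}
We have $\E_{\rm H}\,\chi(S_l(x)^\dagger S_l(x'))=\prod_{j\ge l}\chi_j$ and
\[
k(x,x')=\frac1d+\Big(1-\frac1d\Big)\prod_{l=1}^D\chi_l\ \ge\frac1{d+1},\qquad
\Big|k(x,x')-\frac{1+(d-1)\kappa(x,x')}d\Big|\le\frac D{d^2}.
\]
\end{lem}
\begin{proof}
The function $\chi$ is the normalized character of the irreducible action on traceless matrices. Schur's lemma gives $\E_{\rm H}\,\chi(V^\dagger UVU')=\chi(U)\chi(U')$. The first claim follows by downward induction on $l$. For a Haar-random state,
\begin{equation}\label{eq:state}
\E_\psi|\bra\psi U\ket\psi|^2=\frac{|\Tr U|^2+d}{d(d+1)}=\frac1d+\Big(1-\frac1d\Big)\chi(U).
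\end{equation}
Applying this to $\psi=\phi_1$ gives the formula for $k$ and its lower bound. Finally, $\chi_l$ differs from the $l$-th factor of $\kappa$ by at most $1/(d^2-1)$, and both lie in $[-1,1]$.
\end{proof}

\textbf{2) Generic lists.}
Define the rank-one matrices
\[
A_l(x,y)=S_l(x)^\dagger\ket{\psi(y)}\bra{\phi_l(x)} .
\]
They have unit Frobenius norm, and their inner products are
\begin{equation}\label{eq:gram}
\Tr[A_l(x,y)^\dagger A_l(x',y')]=\ip{\phi_l(x')}{\phi_l(x)}\;\bra{\psi(y)}S_l(x)S_l(x')^\dagger\ket{\psi(y')}.
\end{equation}
An \emph{$m$-list} is a tuple $T=(x_1,\dots,x_m;y_1,\dots,y_m)$. For each $l$ it gives two families of $m^2$ matrices, $\{A_l(x_i,y_j)\}_{i,j}$ and $\{A_l(y_j,x_i)\}_{i,j}$. Let $\Gamma_T^2$ be the sum of the squared moduli of the off-diagonal entries of these $2D$ Gram matrices. Each Gram matrix has operator norm at most $1+\Gamma_T$.

Call $T$ \emph{generic} if $\E_{\rm H}\Gamma_T^2\le1$. This property does not depend on the realized entanglers. Every $1$-list is generic.

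\begin{lem}\label{lem:generic}
For every $P$, a list of $2m$ independent samples from $P$ fails to be generic with probability at most $4Dm^4\sqrt{\bar k(P)}$.
\end{lem}
\begin{proof}
Let $\gamma$ be the Gram entry with indices $(i,j)\ne(i',j')$. By symmetry, we may take it from the first family. By Markov's inequality, it suffices to prove $\E_T\E_{\rm H}|\gamma|^2\le2\sqrt{\bar k(P)}$.

Suppose $j\ne j'$. By Eq.~\eqref{eq:gram}, $|\gamma|$ is at most the overlap of $\psi(y_j)$ with a unit vector that does not involve $y_j$. The average of $|\gamma|^2$ over $y_j$ is therefore at most $\|\bar\rho_P\|\le\sqrt{\bar F(P)}$. By Jensen's inequality, its Haar average is at most $\sqrt{\bar k(P)}$.

Suppose $j=j'$ and $i\ne i'$. For the pair $x_i,x_{i'}$, put $a=\prod_{r<l}\chi_r$ and $b=\prod_{r\ge l}\chi_r$. By Lemma~\ref{lem:mean}, the first factor in Eq.~\eqref{eq:gram} has mean square $1/d+(1-1/d)a$. Now condition on $V_2,\dots,V_D$. The matrices $S_l$ are then fixed and $\psi(y_j)$ is Haar random. By Eq.~\eqref{eq:state} and Lemma~\ref{lem:mean}, the second factor has mean square $1/d+(1-1/d)b$.

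Both factors have modulus at most one, so $\E_{\rm H}|\gamma|^2$ is at most the smaller of these two numbers. Write $k=k(x_i,x_{i'})$. Since $ab\le k$, we have $\min\{a,b\}\le\sqrt k$. Hence $\E_{\rm H}|\gamma|^2\le1/d+\sqrt k\le2\sqrt k$. Averaging over $x_i,x_{i'}$ finishes the proof.
\end{proof}

\textbf{3) Concentration for one list.}
Put $Z_T=\sum_{i,j}F(x_i,y_j)$ and $z_T=\sum_{i,j}k(x_i,y_j)$.

\begin{lem}\label{lem:conc}
Let $T$ be a generic $m$-list. Let $q\ge2$ be even, with $m^4D^2q\le d$ and $L\ge7nq/c_0$. For brickwork entanglers,
\begin{equation}\label{eq:conc}
\|Z_T-z_T\|_{L^q}\le C\Big(\sqrt{z_T\,qD/d}+qD/d\Big).
\end{equation}
\end{lem}
\begin{proof}
We first treat Haar entanglers. Let $G_{ij}=\ip{\psi(x_i)}{\psi(y_j)}$. Move $V_l$ along the curve $e^{\mathrm i\theta X}V_l$, where $X$ is Hermitian and $\|X\|_F=1$. The derivative at $\theta=0$ is
\[
\dot G_{ij}=\mathrm i\Tr[XA_l(y_j,x_i)^\dagger]-\mathrm i\Tr[XA_l(x_i,y_j)].
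\]
The bound on the Gram matrices gives $\sum_{i,j}|\dot G_{ij}|^2\le4(1+\Gamma_T)$. Since $Z_T=\sum|G_{ij}|^2$, Cauchy--Schwarz and a sum over $l$ give
\begin{equation}\label{eq:grad}
|\nabla Z_T|^2\le16D\,Z_T(1+\Gamma_T).
\end{equation}

Each entangler occurs four times in Eq.~\eqref{eq:gram}, so each Gram entry is $4\sqrt D$-Lipschitz. There are at most $2Dm^4$ entries, so $\Gamma_T$ is $6Dm^2$-Lipschitz. Genericity and Fact~\ref{fact:mom} give
\[
\|1+\Gamma_T\|_{L^q}\le2+CDm^2\sqrt{q/d}\le C .
\]
Let $w=\|Z_T-z_T\|_{L^q}$. Fact~\ref{fact:mom}, Eq.~\eqref{eq:grad} and H\"older's inequality give
\[
w^2\le C\frac{qD}d\|Z_T\|_{L^q}\|1+\Gamma_T\|_{L^q}\le C\frac{qD}d(z_T+w).
\]
Solving for $w$ proves Eq.~\eqref{eq:conc} in the Haar case.

Now replace the Haar entanglers by brickwork circuits, one at a time. The function $p=(Z_T-z_T)^q$ is bounded by $m^{2q}\le d^q$. As a function of one entangler $V$, it involves only irreducible representations contained in $(V\otimes\bar V)^{\otimes2q}$. Their dimensions $d_\lambda$ sum to at most $d^{4q}$. Write $p(V)=\sum_\lambda d_\lambda\Tr[\hat p_\lambda\,\lambda(V)]$. By Plancherel's theorem, $\sum_\lambda d_\lambda\|\hat p_\lambda\|_F^2\le d^{2q}$. By Fact~\ref{fact:gap} and Cauchy--Schwarz, one replacement changes $\E p$ by at most
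\[
e^{-c_0L}\sum_\lambda d_\lambda^{3/2}\|\hat p_\lambda\|_F\le e^{-c_0L}d^{5q}.
\]
All $D$ replacements change it by at most $d^{-q}$. This adds at most $1/d$ to $w$.
\end{proof}

\textbf{4) One event for all lists.}
Put $\eta=\epsilon/20$ and $\Lambda=2Nn$. For a large enough universal constant $C_1$, put
\[
R=C_1\Lambda D/\eta^2,\qquad m=\lceil R\rceil .
\]
Since $n,D\le N$, these numbers are polynomial in $N/\epsilon$. The hypotheses of the theorem therefore ensure
\begin{equation}\label{eq:params}
d\ge\max\{7N/\eta,\ 4m^5D^2\Lambda,\ 16D^2m^{11}\},\qquad L\ge28\,nm\Lambda/c_0 .
\end{equation}
Let $\mathcal G$ be the grid on the torus with $\lceil2\pi Nd/\eta\rceil$ equally spaced values per angle. Then $|\mathcal G|\le d^{2N}\le e^\Lambda$.

For $m'\in\{1,m\}$, apply Lemma~\ref{lem:conc} with $q=4m'\Lambda$ to each generic $m'$-list in $\mathcal G$. By Markov's inequality, $|Z_T-z_T|$ exceeds $e$ times the bound~\eqref{eq:conc} with probability at most $e^{-4m'\Lambda}$. There are at most $e^{2m'\Lambda}$ such lists. By the AM--GM inequality and the choice of $C_1$, $e$ times the bound is at most $\eta(z_T+m'R/d)$. Hence, except with probability $2e^{-2\Lambda}\le e^{-N}$,
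\begin{align}
|F(x,y)-k(x,y)|&\le\eta\big(k(x,y)+R/d\big)&&\text{for all }x,y\in\mathcal G,\label{eq:E1}\\
|Z_T-z_T|&\le\eta\big(z_T+mR/d\big)&&\text{for all generic $m$-lists in }\mathcal G.\label{eq:E2}
\end{align}
Fix entanglers with these two properties. No distribution has been chosen so far.

\textbf{5) All distributions.}
Let $P$ be any distribution on $\mathcal G$. We claim that
\begin{equation}\label{eq:grid}
|\bar F(P)-\bar k(P)|\le5\eta\,\bar k(P).
\end{equation}
If $\bar k(P)\ge R/d$, this follows by averaging Eq.~\eqref{eq:E1}.

Otherwise, draw an $m$-list $T$ from $P$. By Lemma~\ref{lem:generic} and Eq.~\eqref{eq:params}, it fails to be generic with probability at most $4Dm^4\sqrt{R/d}\le1/R$. For generic lists we use Eq.~\eqref{eq:E2}. For the others, summing Eq.~\eqref{eq:E1} gives $|Z_T-z_T|\le\eta(z_T+m^2R/d)$. Since $\E_TZ_T=m^2\bar F(P)$ and $\E_Tz_T=m^2\bar k(P)$,
\[
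|\bar F(P)-\bar k(P)|\le\frac{\E_T|Z_T-z_T|}{m^2}\le\eta\bar k(P)+\frac{\eta R}d\Big(\frac1m+\frac1R\Big)\le\eta\bar k(P)+\frac{2\eta}d .
\]
As $\bar k(P)\ge1/(2d)$, Eq.~\eqref{eq:grid} follows.

For an arbitrary $P$, round the inputs to $\mathcal G$. By Eq.~\eqref{eq:lip}, this changes each of $\bar F$ and $\bar k$ by at most $\eta/d$. Let $k_0=(1+(d-1)\bar\kappa(P))/d\ge1/d$. Lemma~\ref{lem:mean} gives $|\bar k(P)-k_0|\le D/d^2\le\eta/d$. Altogether,
\[
|\Tr\bar\rho_P^2-k_0|\le3\eta/d+5\eta(k_0+2\eta/d)\le9\eta k_0\le\epsilon k_0/2 .
\]
Taking logarithms proves Eq.~\eqref{eq:law}. \qed

\section{Proofs of the Applications}\label{app:apps}

For a finite positive measure $\mu$ on inputs, let $|\mu|$ be its mass and let $\bar\kappa(\mu)=\iint\kappa\,\mathrm d\mu\,\mathrm d\mu$. Since $2^\epsilon\le1+\epsilon$, Eq.~\eqref{eq:law} implies
\begin{equation}\label{eq:upper}
d\Tr\bar\rho_P^2\le(1+\epsilon)(1+d\,\bar\kappa(P)).
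\end{equation}
Apply this and Eq.~\eqref{eq:cs} to $\mu/|\mu|$. For every $\mu$, we get
\begin{equation}\label{eq:hom}
\Big\|\int(\rho(x)-\one)\,\mathrm d\mu\Big\|_\tr\le\sqrt\epsilon\,|\mu|+\sqrt{2d\,\bar\kappa(\mu)} .
\end{equation}
If $P=\mu_1+\dots+\mu_K$, then $\kappa\ge0$ and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
\textstyle\sum_y\sqrt{\bar\kappa(\mu_y)}\le\sqrt{K\bar\kappa(P)} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:out}]
Split $P$ into two parts according to the sign of $\Tr[H(\rho(x)-\one)]$. Apply Eq.~\eqref{eq:hom} to each part, and then Eq.~\eqref{eq:split}. This gives the first claim.

By the parameter-shift rule, the derivative of each of the $K$ outputs has the form $\Tr[\tilde H\rho(x)]$ with $\Tr\tilde H=0$ and $\|\tilde H\|\le1$. Its expected magnitude is thus at most $\Delta$. The derivative of the loss with respect to each output has magnitude at most one. The chain rule gives the second claim.
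\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shots}]
We compare with maximally mixed copies, as in~\cite{CCHL}. We may assume the classifier is deterministic given its outcomes. Let $\nu(z)$ be the probability of a record $z$ of $j$ outcomes when every copy is $\one$. On input $x$, write the probability of $z$ as $\nu(z)\ell_z(x)$. Since $\rho(x)\le d\,\one$,
\begin{equation}\label{eq:like}
0\le\ell_z(x)\le d^j,\qquad\textstyle\sum_z\nu(z)\ell_z(x)=1 .
\end{equation}

Let $\mu$ be the part of $P$ that carries label $y$. The joint probability of $y$ and $z$ is $\nu(z)|\ell_z\mu|$. Set
\[
\delta_j=\sum_{z\text{ of length }j}\nu(z)\,\big|\,|\ell_z\mu|-|\mu|\,\big|,\qquad\delta_0=0 .
\]
If $\{\Pi_{z,o}\}_o$ is the POVM used after $z$, the triangle inequality gives
\[
\delta_{j+1}-\delta_j\le\sum_z\nu(z)\sum_o\Big|\Tr\Big[\Pi_{z,o}\int(\rho-\one)\ell_z\,\mathrm d\mu\Big]\Big|\le\sum_z\nu(z)\Big\|\int(\rho-\one)\ell_z\,\mathrm d\mu\Big\|_\tr .
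\]

(a) The measure $\ell_z\mu$ depends on the entanglers, but Eq.~\eqref{eq:hom} holds for all measures. By Eq.~\eqref{eq:like}, $\sum_z\nu(z)|\ell_z\mu|=|\mu|$ and $\sum_z\nu(z)\bar\kappa(\ell_z\mu)\le d^j\bar\kappa(\mu)$. Jensen's inequality and $d\ge4$ give
\[
\delta_s\le s\sqrt\epsilon\,|\mu|+\sum_{j<s}\sqrt{2d^{j+1}\bar\kappa(\mu)}\le s\sqrt\epsilon\,|\mu|+3\sqrt{d^s\bar\kappa(\mu)} .
\]
Sum over the labels using Eq.~\eqref{eq:split}. The joint distribution of label and record is then within total variation distance $\frac12\big(s\sqrt\epsilon+3\sqrt{Kd^s\bar\kappa(P)}\big)$ of one in which they are independent. Under independence, the accuracy is at most $p_{\max}$.

(b) The measure $\ell_z\mu$ has density at most $d^je^J$. By Eq.~\eqref{eq:tail}, the trace norm above is at most $d^{-1/8}|\ell_z\mu|+2d^je^{J-cLD}$. Hence $\delta_s\le sd^{-1/8}|\mu|+2d^se^{J-cLD}$. Conclude as in (a).
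\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Separation gives $\bar\kappa(P)\le(1+\delta)/M$, so (b) follows from Theorem~\ref{thm:shots}(a).

For (a), let $G$ be the Gram matrix of the $M$ encoded states. The square-root measurement succeeds with probability $\frac1M\sum_i((\sqrt G)_{ii})^2\ge(\Tr\sqrt G)^2/M^2$. H\"older's inequality gives $M=\Tr G\le(\Tr\sqrt G)^{2/3}(\Tr G^2)^{1/3}$. Also $\Tr G^2=M^2\Tr\bar\rho_P^2$. By Eq.~\eqref{eq:upper}, the success probability is at least
\[
\frac1{M\Tr\bar\rho_P^2}\ge\frac1{(1+\epsilon)(1+\delta+M/d)}\ge1-\epsilon-\delta-M/d .
\]

For (c), apply Eq.~\eqref{eq:upper} to the uniform distribution on two distinct points of the set. Their fidelity $F$ satisfies $1+F\le(1+\epsilon)(1+\delta+2/d)$, so $F\le1/2$. Random Clifford measurements on $O(\log M)$ single copies estimate the fidelities with $M$ given pure states to within $1/5$, with probability at least $0.99$~\cite{HKP}. The largest estimate identifies $x$.
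\end{proof}

\end{document}
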